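# Auxiliary Hypotheses Are as Good as the Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that transfers from auxiliary hypotheses never sees the data behind them. We show that it loses only a constant factor whenever what is known about the target is described by a log-concave distribution. Given $m$ target labels, regularized ERM over $2m+1$ black-box source hypotheses matches the expected excess risk of the best procedure that knows this distribution exactly, and hence of any procedure that holds all the source data. The guarantee holds for each such distribution separately, for every input distribution, in any dimension, and for smooth losses including the square and logistic losses. A linear number of hypotheses is necessary, and without log-concavity exponentially many can be. For the logistic loss we also show that, when only a fraction $\alpha$ of a large pool is relevant, finding it costs an additive $O(\log(2/\alpha)/m)$. As a byproduct, the Bayes risk of a log-concave prior is determined up to constants by its covariance.

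## 1 Introduction

In hypothesis transfer learning, the learner receives a small labeled sample from a target task and some predictors built from other data. Kuzborskij and Orabona (2014) analyzed a broad family of methods for this setting, in which the source hypotheses enter the prediction additively and the learner solves a regularized Empirical Risk Minimization (ERM) problem with a smooth loss. They showed that a good combination of sources leads to fast rates. They also stressed the practical advantage over domain adaptation: the source data need not be kept.

Their analysis leaves open what this advantage costs. Source data can say much more about the target than a few predictors appear to. For instance, separable source data confine the parameter to a polytope with a huge number of facets, and a learner holding the data can exploit every facet. Upper bounds for one algorithm cannot tell whether such a learner would do far better. Two further questions are left open in that work: how to learn the weights of the sources, and how to find the relevant sources in an enormous pool from few labels.

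We study these questions when the target function is drawn from a distribution $\pi$, called the *environment*, and the source hypotheses are approximate draws from $\pi$. This covers hypotheses trained on related tasks, as well as hypotheses sampled from the posterior given a source data set. We compare the learner with an oracle that knows $\pi$ and has unlimited computation.

**Our contributions.** We prove that regularized ERM over $2m+1$ source hypotheses is within a constant factor of the oracle for every log-concave $\pi$. The constant depends only on the loss and on the scale of the predictions. Both risks are of order $\sum_i\min\{\lambda_i,1/m\}$, where the $\lambda_i$ are the eigenvalues of the covariance of $\pi$ on the target inputs. To our knowledge, such distribution-by-distribution optimality was previously available at finite sample sizes only for Gaussian environments, with an algorithm that is given the covariance.

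We also determine how many hypotheses are needed. If the oracle's risk is $k/m$, then $O(k+\log^3m)$ suffice, and $\Omega(k)$ can be necessary for any learner. Without log-concavity, $2^{\Omega(k)}$ can be necessary. Finally, we extend the guarantee to pools in which most hypotheses are arbitrary, and so to mixtures of log-concave environments.

Section 2 reviews earlier work. Sections 3 and 4 describe the setting and the algorithm. Section 5 states and discusses the results, Section 6 proves them, and Section 7 concludes.

## 2 Related Work

Kuzborskij and Orabona (2013, 2014) bound the target risk through the risk of a given source, or of a given combination of sources. Minimax theories of transfer with access to source data were developed by Hanneke and Kpotufe (2019), among others. More recent papers prove minimax optimality for methods that use one pretrained predictor, in nonparametric regression (Li and Zhang, 2026; Zhou, 2026) and in ridge regression with power-law spectra (Shabanzadeh et al., 2026). These results concern the worst case over a prescribed class of problems.

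Environments of tasks were introduced by Baxter (2000). Maurer et al. (2016) and Denevi et al. (2019) compete with the best representation or the best bias vector, up to additive terms. Yang et al. (2013) show that the prior itself can be learned as the number of tasks tends to infinity. The closest work is that of Konobeev et al. (2021). For Gaussian environments and fixed-design linear regression, they prove distribution-dependent lower bounds and match them by biased regularization weighted with the covariance of the environment.

Our algorithm is not new in spirit. It treats the sources as random features (Bach, 2017; Rudi and Rosasco, 2017), and for the square loss it resembles an ensemble Kalman update (Evensen, 1994). Our upper bounds adapt the leave-one-out arguments of Mourtada and Rosasco (2022), the self-concordance of Bach (2010), and the small-ball method of Koltchinskii and Mendelson (2015). Analyses of random features compare with a kernel method, whereas we compare with all methods.

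This requires a lower bound valid for every log-concave prior. The van Trees inequality does not provide one, since a uniform prior on a polytope has infinite Fisher information. Entropy-based bounds for log-concave distributions appear in Marsiglietti and Kostina (2018) and Aras et al. (2019). Bobkov and Madiman (2011) showed that comparing entropy with covariance is equivalent to Bourgain's slicing problem, which Klartag and Lehec (2025) solved using an estimate of Guan (2024). For isotropic priors and Gaussian observations, our lower bound follows directly from these works. We extend it to arbitrary spectra, arbitrary input distributions, and losses without uniform curvature.

## 3 Definitions

Target inputs are drawn from a distribution $Q$ on a set $\mathcal X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, and $|\cdot|$ for the Euclidean norm. The operator $g\otimes g$ maps $u$ to $\langle g,u\rangle g$.

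**Labels and loss.** Let $P_t(dy)=e^{ty-A(t)}\nu(dy)$ be the exponential family generated by $\nu$, which is either the standard Gaussian or a non-degenerate distribution on $[0,1]$. The loss is $\ell(t,y)=A(t)-ty$. Up to a term free of $t$, this is half the square loss in the Gaussian case, and the logistic loss when $\nu$ is uniform on $\{0,1\}$.

Given a target function $f$, the training set consists of $m$ i.i.d. examples with $x\sim Q$ and $y\sim P_{f(x)}$. The excess risk of a hypothesis $h$ is
$$\mathcal E_f(h)=\mathbb E_x D(h(x),f(x)),\qquad D(t,u)=\mathrm{KL}(P_u\|P_t)=A(t)-A(u)-A'(u)(t-u).$$
The function $A''$ is continuous and $0<A''\le1$. Hence $D(t,u)\le(t-u)^2/2$, and for every $b>0$ there is $c_b>0$ such that
$$D(t,u)\ge c_b\min\{(t-u)^2,b^2\}\quad\text{whenever }|u|\le b.\tag{1}$$
We also have
$$\mathbb E_{y\sim P_u}(A'(t)-y)^2\le2A''(t)+2D(t,u).\tag{2}$$
In the Gaussian case the left side equals $1+2D(t,u)$. For bounded labels, integrate $dP_u\le2\,dP_t+2(\sqrt{dP_u}-\sqrt{dP_t})^2$ and bound the squared Hellinger distance by the KL divergence. Bounded labels also give $|A'(t)-y|\le1$ and $|A'''|\le A''$.

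**Environment.** The target $f$ is drawn from a distribution $\pi$ on a linear space of functions, of any finite dimension. We assume that for some $\rho\ge1$,
$$\mathbb E_{f\sim\pi}f(x)^2\le\rho\quad\text{for all }x.$$
This replaces the usual assumption that hypotheses are bounded. Let $K$ be the covariance operator of $f$ in $L^2(Q)$, with positive eigenvalues $\lambda_1,\dots,\lambda_d$, and define
$$r_m=\sum_{i=1}^d\min\{\lambda_i,1/m\}.$$
Since $\operatorname{tr}K\le\rho$, we have $\operatorname{tr}K\le\rho\,m\,r_m$.

**Oracle risk.** We set $R^\star_m=\inf\mathbb E\,\mathcal E_f(\hat h)$. The expectation is over $f\sim\pi$ and the training set. The infimum is over all procedures that use $m$ examples and know both $\pi$ and $Q$.

**Log-concavity.** A distribution is log-concave if it has a log-concave density on some affine subspace. Products and affine images of log-concave distributions are log-concave (Prékopa, 1973). There is an absolute constant $C_1$ such that every centered log-concave real variable $\xi$ of variance $s^2$ satisfies (Borell, 1974)
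$$\mathbb E\xi^4\le C_1s^4,\qquad\mathbb P(|\xi|>ts)\le2e^{-t/C_1}.\tag{3}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\nu$ and $\rho$, and may change from line to line.

## 4 Transferring from Sampled Hypotheses

The learner receives source hypotheses $h_0,\dots,h_{2n}$. We assume that there are i.i.d. pairs $(f_i,h_i)$, independent of the target and its training set, with
$$f_i\sim\pi,\qquad\mathbb E\|h_i-f_i\|^2\le\delta^2.$$
The $h_i$ are otherwise arbitrary functions, and the learner only evaluates them. We call the sources *exact* if $h_i=f_i$. The learner knows $\rho$, but not $\pi$, $Q$ or $\delta$.

**Regularized ERM over the source hypotheses.** Form the feature vector
$$z(x)=n^{-1/2}\big(h_{2i}(x)-h_{2i-1}(x)\big)_{i=1}^n.$$
If $|z(x)|^2>16\rho$, say that $x$ is *cut* and replace $z(x)$ by zero. Let $h_\beta(x)=h_0(x)+\beta^\top z(x)$ and $\gamma=128\rho$. The algorithm returns $\hat h=h_{\hat\beta}$, where
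$$\hat\beta=\arg\min_{\beta\in\mathbb R^n}\Big\{\sum_{j=1}^m\ell(h_\beta(x_j),y_j)+\frac\gamma2|\beta|^2\Big\}.\tag{4}$$

This is the algorithm of Kuzborskij and Orabona (2014) with $h_0$ as the source and the predictions of the other sources as the features.

The setting has two readings. In the first, the $f_i$ are earlier tasks from the same environment and $h_i$ was trained on task $i$. Given $\pi$, the data of these tasks are independent of the target, so no learner holding those data can beat $R^\star_m$.

In the second reading, $\pi$ is the posterior of the target given a source data set, and the $h_i$ are produced by an approximate posterior sampler that need not know $Q$. Then $R^\star_m$ is exactly the optimal risk of a learner that holds the source data and knows $Q$. Here log-concavity is a consequence of convexity.

**Claim 1.** *Let source parameters $w_1,\dots,w_T$ and a target parameter $w$ have a joint prior density proportional to $e^{-\Omega}$, where $\Omega$ is convex and may take the value $+\infty$. Suppose that the negative log-likelihood of the source data is convex in $(w_1,\dots,w_T)$. Then the posterior of $f(x)=w^\top x$ is log-concave.*

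*Proof.* The joint posterior density is a product of log-concave functions, and $f$ is a linear image of the parameters. ∎

The claim covers biased regularization, $L1$ and trace-norm penalties, and convex constraints, combined with logistic, probit, Poisson or noiseless halfspace labels on the source.

## 5 Main Results

The first theorem identifies the oracle risk and shows that (4) attains it.

**Theorem 2.** *For every log-concave environment $\pi$ and every input distribution $Q$,*
$$c\,r_m\le R^\star_m\le C\,r_m.$$
*Moreover, Regularized ERM with $n=m$ satisfies*
$$\mathbb E\,\mathcal E_f(\hat h)\le C\,(R^\star_m+\delta^2).$$

The second theorem says how many hypotheses it takes to replace the source data.

**Theorem 3.** *Suppose that the sources are exact.*

*(a) If $\pi$ is log-concave, $m\ge2$ and $C(mR^\star_m+\log^3m)\le n\le m$, then Regularized ERM satisfies $\mathbb E\,\mathcal E_f(\hat h)\le CR^\star_m$.*

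*(b) Let $1\le k\le m$. For every learner that receives $m$ examples, the distribution $Q$ and at most $k/2$ sources, there are $Q$ and a Gaussian environment with $\rho=1$ such that $R^\star_m\le Ck/m$, while the learner's expected excess risk is at least $c$.*

*(c) For the logistic loss and environments that need not be log-concave, (b) holds with $2^{k-1}$ sources in place of $k/2$.*

Taking $k$ to be a small multiple of $m$ in (b) shows that no learner stays within a fixed factor of the oracle using $o(m)$ sources.

### 5.1 Implications

***When the rate is fast.*** For every $k$ we have $r_m\le k/m+\sum_{i>k}\lambda_i$, with the eigenvalues in decreasing order, and equality holds for the best $k$. So a fast rate is achievable by any method exactly when the environment is nearly low-dimensional on the target inputs. In that case Regularized ERM achieves it. If $\lambda_i\asymp i^{-p}$ with $p>1$ and $d\ge m$, the optimal rate is $m^{1/p-1}$, and $O(m^{1/p})$ hypotheses suffice.

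***When every source is a bad fit.*** An exact source is at mean squared distance $2\operatorname{tr}K$ from the target. This can be of constant order while $r_m=O(1/m)$. A fast rate therefore requires neither a good individual source nor low label noise.

***When the source data are rich.*** The oracle knows every facet of a version space and every non-Gaussian feature of a posterior. Theorem 2 says that all of this is worth at most a constant factor beyond the first two moments. The covariance itself need not be estimated either, since the number of sources may be far below $d$.

***What is not claimed.*** The guarantees are averages over $f\sim\pi$, and the target labels follow the model of Section 3. We have not optimized the dependence of the constants on $\rho$.

### 5.2 Comparison to Theories of Transfer Learning and Learning to Learn

The bounds of Kuzborskij and Orabona (2014) hold for arbitrary label distributions, and in that respect they are more general than ours. However, they take the source weights as given, their fast regime requires the combined source to have risk $O(1/m)$, and they come without a lower bound. Theorem 2 learns the weights and shows that the result cannot be improved by more than a constant factor.

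Compared with Konobeev et al. (2021), we replace Gaussian environments by all log-concave ones, remove the knowledge of the covariance, and cover classification. Compared with Maurer et al. (2016) and Denevi et al. (2019), our benchmark is the best of all procedures, and no additive term in the number of tasks remains. These three works also analyze the estimation of the source tasks from their own samples, which we summarize by $\delta$.

### 5.3 Selecting Source Hypotheses from a Large Pool

Suppose now that most of the available hypotheses are irrelevant. Let $\mu$ be the law of a source hypothesis as in Section 4. The pool consists of $N$ i.i.d. draws from
$$\Pi=\alpha\mu+(1-\alpha)\Pi',$$
independent of the target, where $\Pi'$ is an arbitrary distribution on $L^2(Q)$. The learner is not told which members come from $\mu$.

**Theorem 4.** *Consider the logistic loss, and let $\alpha_0\in(0,1]$ and $N\ge C(m/\alpha_0)^6$. There is a learner that uses the pool, the distribution $Q$ and $2m$ examples such that, for every log-concave $\pi$, every $\Pi'$ and every $\alpha\ge\alpha_0$,*
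$$\mathbb E\,\mathcal E_f(\hat h)\le C\Big(R^\star_{2m}+\delta^2+\frac{\log(2/\alpha)}m\Big).$$

The price of selection is additive, and it does not grow with the size of the pool or with the number of sources that must be combined. The learner is not computationally efficient.

The last term is necessary. Let $Q$ be uniform on $k\le m$ points, and let $\Pi$ be uniform on the functions with values $\pm c\sqrt{k/m}$. Each such function is a log-concave environment with zero oracle risk and $\alpha=2^{-k}$. The pool does not reveal which one is the target, so Assouad's lemma gives excess risk $\Omega(k/m)$ for one of them.

Theorem 4 also covers an environment that is a mixture of $M$ log-concave environments. Take $\alpha_0=1/(Mm)$ and apply the theorem to each component of weight at least $\alpha_0$. The other components have total weight at most $1/m$, and the learner's expected excess risk is always at most $2\log2$. Revealing the component can only help the oracle. Hence the learner's risk is at most $C(R^\star_{2m}+\delta^2+\log(2M)/m)$, where $R^\star_{2m}$ now refers to the mixture.

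## 6 Technical Results and Proofs

We first bound the excess risk of (4) for a fixed target and fixed sources. We then average this bound over the environment. Finally, we prove the matching lower bound for the oracle.

Let $\kappa=\gamma/m$. For a positive semidefinite operator $M$ of finite trace, define
$$\mathcal N(M)=\operatorname{tr}M(M+\kappa)^{-1}.$$
This function is monotone and concave, and $\mathcal N(M+M')\le\mathcal N(M)+\operatorname{tr}M'/\kappa$. Given the sources, the *price* of a function $f$ is
$$\Phi(f)=\min_\beta\big\{m\|f-h_\beta\|^2+\gamma|\beta|^2\big\}+\mathcal N(\Gamma),\qquad\Gamma=\mathbb E_x\,z(x)z(x)^\top.$$

### 6.1 Fast Rate Oracle Inequality

**Lemma 5.** *For any fixed sources and target in $L^2(Q)$, Regularized ERM satisfies $\mathbb E\,\mathcal E_f(\hat h)\le32\,\Phi(f)/m$.*

*Proof.* Draw $m+1$ examples, and write $z_j=z(x_j)$ and $\ell_j(\beta)=\ell(h_\beta(x_j),y_j)$. Let $\bar\beta$ minimize the objective on all examples, and let $\beta_j$ minimize it without example $j$. Put $u_j=h_{\beta_j}(x_j)$ and $s_j=A'(u_j)-y_j$. The Hessian of the full objective is
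$$G(\beta)=\gamma I+\sum_lA''(h_\beta(x_l))z_lz_l^\top.$$

The gradient of the full objective at $\beta_j$ is $s_jz_j$, so $|\bar\beta-\beta_j|\le|s_j||z_j|/\gamma$. Recall that $|z|^2\le\gamma/8$. For bounded labels, every prediction therefore moves by at most $1/8$ along the segment from $\beta_j$ to $\bar\beta$. Since $|A'''|\le A''$, each $A''(h_\beta(x_l))$ varies by a factor of at most $2$ on this segment. For Gaussian labels it is constant.

We have $s_jz_j=\bar G(\beta_j-\bar\beta)$, where $\bar G\succeq G(\beta_j)/2$ is the average Hessian on the segment. By convexity,
$$\ell_j(\beta_j)-\ell_j(\bar\beta)\le s_jz_j^\top(\beta_j-\bar\beta)\le2s_j^2q_j,\qquad q_j=z_j^\top G(\beta_j)^{-1}z_j\le\tfrac18.$$
Neither $u_j$ nor $q_j$ depends on $y_j$. Let $e=\mathbb E\,\mathcal E_f(\hat h)=\mathbb ED(u_j,f(x_j))$. This is finite, because $\gamma|\hat\beta|$ is at most the norm of the gradient of (4) at zero. By (2),
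$$\mathbb E[\ell_j(\beta_j)-\ell_j(\bar\beta)]\le4\,\mathbb E[A''(u_j)q_j]+e/2.\tag{5}$$
Comparing curvatures at the two ends of each segment gives
$$\sum_jA''(u_j)q_j\le4\sum_jA''(h_{\bar\beta}(x_j))\,z_j^\top G(\bar\beta)^{-1}z_j\le4\,\mathcal N\Big(\frac1m\sum_jz_jz_j^\top\Big),$$
where the last step uses $A''\le1$. By concavity, the expectation of the right side is at most $4\frac{m+1}m\mathcal N(\Gamma)$.

For every fixed $\beta$ we have $\sum_j\ell_j(\bar\beta)\le\sum_j\ell_j(\beta)+\gamma|\beta|^2/2$. Averaging (5) over $j$ now yields
$$e\le\mathcal E_f(h_\beta)+\frac{\gamma|\beta|^2}{2m}+\frac{16\,\mathcal N(\Gamma)}m+\frac e2.$$
Rearrange and use $\mathcal E_f(h_\beta)\le\|f-h_\beta\|^2/2$. ∎

### 6.2 The Average Price of a Target

**Lemma 6.** *Let $\pi$ be log-concave. Suppose that either (i) $n=m$, or (ii) the sources are exact, $m\ge2$ and $C(mr_m+\log^3m)\le n\le m$. Then $\mathbb E\,\Phi(f)\le Cm(r_m+\delta^2)$.*

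*Proof.* Set $k=m(r_m+\delta^2)$. Write
$$g_i=h_{2i}-h_{2i-1}=a_i+e_i,\qquad a_i=f_{2i}-f_{2i-1}.$$
The $a_i$ are centered and log-concave with covariance $2K$, and $\mathbb E\|e_i\|^2\le4\delta^2$. Let $\hat K=\frac1n\sum_ig_i\otimes g_i$ and $K'=\mathbb E\hat K$. Since $K'\preceq4K+2\,\mathbb E\,e_1\otimes e_1$ and $\gamma\ge8$,
$$\mathcal N(K')\le\mathcal N(4K)+8\delta^2/\kappa\le k.\tag{6}$$
The matrix $\Gamma$ is dominated by the Gram matrix of the $g_i/\sqrt n$, which has the same nonzero eigenvalues as $\hat K$. Thus $\mathbb E\,\mathcal N(\Gamma)\le k$.

Now let $a=f-f_0$. It has the law of $a_1$ and is independent of the $g_i$. Treating cut and uncut inputs separately,
$$\|f-h_\beta\|^2\le2\Big\|a-n^{-1/2}\sum_i\beta_ig_i\Big\|^2+2\|a\mathbf 1_{\rm cut}\|^2+2\|f_0-h_0\|^2.$$
The minimum over $\beta$ of $\|a-n^{-1/2}\sum_i\beta_ig_i\|^2+\kappa|\beta|^2$ equals $\kappa\langle a,(\hat K+\kappa)^{-1}a\rangle$. It therefore suffices to prove
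$$m\,\mathbb E\|a\mathbf 1_{\rm cut}\|^2\le Ck\qquad\text{and}\qquad\mathbb E\langle a,(\hat K+\kappa)^{-1}a\rangle\le Ck.\tag{7}$$

*Case (i).* If $x$ is cut, then the average of the $a_i(x)^2$ or of the $e_i(x)^2$ exceeds $4\rho$. We have $\mathbb Ea_i(x)^2\le2\rho$. By (3) and the inequalities of Chebyshev and Markov, $x$ is cut with probability at most $C/m+\mathbb Ee_1(x)^2/(4\rho)$. Hence
$$\mathbb E\|a\mathbf 1_{\rm cut}\|^2\le C\operatorname{tr}K/m+2\delta^2,$$
which gives the first bound in (7).

For the second, define $q(u)=\langle u,(m\hat K+\gamma)^{-1}u\rangle$, and draw one more independent copy $g_{m+1}=a_{m+1}+e_{m+1}$. Exchangeability and the Sherman–Morrison formula give
$$(m+1)\,\mathbb E\frac{q(g_{m+1})}{1+q(g_{m+1})}=\mathbb E\,\mathcal N\Big(\frac1m\sum_{i\le m+1}g_i\otimes g_i\Big)\le\frac{m+1}m\,k,$$
by concavity and (6). So $\mathbb E\min\{q(g_{m+1}),1\}\le2k/m$. Since $q(a_{m+1})\le2q(g_{m+1})+2\|e_{m+1}\|^2/\gamma$, we obtain
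$$\mathbb E\min\{q(a),1\}\le5k/m.$$

To remove the truncation, condition on $\hat K$ and let $\bar q$ be the conditional mean of $q(a)$. Then $\bar q\le2\rho/\gamma\le1$. As $q(a)$ is a sum of squares of linear forms in $a$, (3) and Minkowski's inequality bound its conditional second moment by $C_1\bar q^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\frac{q(a)}{1+q(a)}\,\Big|\,\hat K\Big]\ge\frac{\bar q^2}{\bar q+C_1\bar q^2}\ge\frac{\bar q}{1+C_1}.$$
Thus $m\,\mathbb Eq(a)\le Ck$, which is the second bound in (7).

*Case (ii).* Now $g_i=a_i$. Fix $x$ and let $b=C\log m$. By (3), all the $|a_i(x)|$ are at most $b\sqrt\rho$, except with probability $1/m$. Chernoff's bound for the truncated squares then shows that $x$ is cut with probability at most $1/m+2^{-16n/b^2}\le2/m$. This gives the first bound in (7).

For the second, let $\Theta=\{\theta:\langle\theta,K\theta\rangle=1,\ \kappa\|\theta\|^2\le1\}$ and $\psi(t)=\min\{|t|,1\}$. By (3) and the Paley–Zygmund inequality, $\mathbb E\psi(\langle a_1,\theta\rangle)\ge c_1$ on $\Theta$, for an absolute constant $c_1>0$. Since $\langle\theta,(K+\kappa)\theta\rangle\le2$ on $\Theta$, symmetrization and contraction give
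$$\mathbb E\sup_{\theta\in\Theta}\Big[\mathbb E\psi(\langle a_1,\theta\rangle)-\frac1n\sum_i\psi(\langle a_i,\theta\rangle)\Big]\le4\sqrt{\mathcal N(K)/n}\le c_1/4.$$
By McDiarmid's inequality, with probability at least $1-e^{-cn}\ge1-1/m$, every $\theta\in\Theta$ has empirical mean at least $c_1/2$, and so $\langle\theta,\hat K\theta\rangle\ge c_1^2/4$.

Any nonzero $\theta$ that is not a multiple of an element of $\Theta$ satisfies $\kappa\|\theta\|^2>\langle\theta,K\theta\rangle$. On the above event we therefore have $\hat K+\kappa\succeq c(K+\kappa)$. Consequently
$$\mathbb E\langle a,(\hat K+\kappa)^{-1}a\rangle\le C\,\mathcal N(K)+\frac{2\operatorname{tr}K}{m\kappa}\le Ck.\qquad∎$$

### 6.3 A Lower Bound for Log-Concave Priors

We use the solution of the slicing problem in its entropic form. Here $\mathrm H$ denotes differential entropy.

**Theorem 7** (Klartag and Lehec, 2025). *There is an absolute constant $C_0$ such that every log-concave random vector $s\in\mathbb R^k$ with nonsingular covariance satisfies*
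$$\mathrm H(s)\ge\tfrac12\log\det\operatorname{Cov}(s)-C_0k.$$

Applying this to $f$ itself loses $C_0$ per dimension, and the total loss can far exceed the information in the sample. Applying it to the leading eigendirections alone ignores the small eigenvalues, which may dominate $r_m$. We instead fold the small directions into a few signed sums. This preserves both their variance and the estimation error.

Write $f=\bar f+\sum_iv_i\phi_i$, where $\bar f$ is the mean of $\pi$ and the $\phi_i$ are orthonormal eigenfunctions of $K$. The vector $v$ is centered and log-concave, with covariance $\operatorname{diag}(\lambda_i)$. We give the oracle an extra observation $Y=v+Z/\sqrt m$, where $Z$ is an independent standard Gaussian vector. Let $O$ consist of $Y$ and the training set.

**Lemma 8.** *There is an absolute constant $c_0>0$ such that every estimator $\tilde h$ based on $O$ satisfies $\mathbb E\|\tilde h-f\|^2\ge c_0r_m$.*

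*Proof.* We may assume $r_m>0$. Let $\hat v_i=\langle\tilde h-\bar f,\phi_i\rangle$ and $\Delta=\mathbb E|\hat v-v|^2$. By Bessel's inequality it is enough to bound $\Delta$ from below.

*The information in $O$.* Let $\mathsf P_u$ be the law of $O$ when the coefficient vector is $u\in\mathbb R^d$. The labels and $Y$ each contribute at most $\frac m2|v-u|^2$ to the divergence, so $\mathrm{KL}(\mathsf P_v\|\mathsf P_u)\le m|v-u|^2$. For any distributions $G$ and $G_v$ on $\mathbb R^d$, Jensen's inequality gives the standard bound (Barron, 1987)
$$I(v;O)\le\mathbb E_v\,\mathrm{KL}\Big(\mathsf P_v\,\Big\|\int\mathsf P_u\,dG(u)\Big)\le\mathbb E_v\Big[\int\mathrm{KL}(\mathsf P_v\|\mathsf P_u)\,dG_v(u)+\mathrm{KL}(G_v\|G)\Big].$$
Let $S=\{i:\lambda_i\ge1/m\}$. Take both distributions to be products, with $u_i=0$ for $i\notin S$. For $i\in S$, let $u_i\sim N(0,\lambda_i)$ under $G$ and $u_i\sim N(v_i,1/m)$ under $G_v$.

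The first term in the brackets has expectation at most $|S|+m\sum_{i\notin S}\lambda_i=mr_m$. The second has expectation $\frac12\sum_{i\in S}[\log(m\lambda_i)+1/(m\lambda_i)]$. Therefore
$$I(v;O)\le\frac12\sum_{i\in S}\log(m\lambda_i)+\frac32\,mr_m.\tag{8}$$

*Folding.* Make each index of $S$ a group by itself. Divide the other indices greedily into groups whose eigenvalues sum to a value in $[1/m,2/m)$, and discard a remainder of sum less than $1/m$.

Suppose first that this produces $k\ge1$ groups, with eigenvalue sums $\mu_1,\dots,\mu_k$. Then
$$mr_m\le2k+1\le3k,\qquad\prod_{i\in S}(m\lambda_i)\le\prod_{b=1}^k(m\mu_b).$$
Given signs $\varepsilon_i\in\{\pm1\}$, define $s_b=\sum_i\varepsilon_iv_i$ and $\hat s_b=\sum_i\varepsilon_i\hat v_i$, where the sums run over group $b$. The average of $\mathbb E|s-\hat s|^2$ over all sign patterns is at most $\Delta$. Fix a pattern for which $\mathbb E|s-\hat s|^2\le\Delta$.

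The vector $s$ is log-concave with covariance $\operatorname{diag}(\mu_b)$. Since Gaussians maximize entropy, $\mathrm H(s\mid O)\le\frac k2\log(2\pi e\Delta/k)$. Theorem 7, data processing and (8) give
$$\frac12\sum_b\log\mu_b-C_0k-\frac k2\log\frac{2\pi e\Delta}k\le I(s;O)\le\frac12\sum_b\log(m\mu_b)+\frac92k.$$
The $\mu_b$ cancel, leaving
$$\Delta\ge\frac{e^{-2C_0-9}}{2\pi e}\cdot\frac km\ge c_0r_m.$$

If no group is produced, then $r_m=\sum_i\lambda_i<1/m$. In that case use a single group containing all indices. Now $\mu_1=r_m$ and (8) gives $I(v;O)\le3/2$, so the same comparison yields $\Delta\ge c_0r_m$. ∎

The logistic loss is nearly flat at large scores, so a large squared error need not imply a large excess risk. The extra observation lets us localize the error to the region where the loss is curved.

**Theorem 9.** *For every log-concave environment and every $Q$, we have $R^\star_m\ge c\,r_m$.*

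*Proof.* Consider the linear estimator
$$f_{\rm lin}=\bar f+\sum_i\frac{m\lambda_i}{1+m\lambda_i}Y_i\phi_i.$$
For $Q$-almost every $x$, its error $\xi(x)=f(x)-f_{\rm lin}(x)$ is centered and log-concave, with variance
$$\sigma(x)^2=\sum_i\frac{\lambda_i\phi_i(x)^2}{1+m\lambda_i}\le\rho.$$
Moreover, $\mathbb E_x\sigma(x)^2\le r_m$.

Given any predictor $\hat h$ and a constant $L$, let $\tilde h(x)$ be the point closest to $\hat h(x)$ in the interval $f_{\rm lin}(x)\pm L\sigma(x)$. Where $|\xi|\le L\sigma$, the interval contains $f$, so $|\tilde h-f|\le\min\{|\hat h-f|,2L\sigma\}$. Elsewhere, $|\tilde h-f|\le2|\xi|$. For $b\ge2L\sqrt\rho$ we thus have, pointwise,
$$(\tilde h-f)^2\le\min\{(\hat h-f)^2,b^2\}\mathbf 1_{|f|\le b}+4L^2\sigma^2\mathbf 1_{|f|>b}+4\xi^2\mathbf 1_{|\xi|>L\sigma}.$$
Take expectations. Lemma 8, together with (1), (3) and Markov's inequality, gives
$$c_0r_m\le c_b^{-1}\,\mathbb E\,\mathcal E_f(\hat h)+\Big(\frac{4L^2\rho}{b^2}+\frac{4C_1}{L^2}\Big)r_m.$$
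Choose $L$, and then $b$, so large that the expression in parentheses is at most $c_0/2$. ∎

### 6.4 Proofs of Main Results

**Proof of Theorem 2.** Lemmas 5 and 6(i) give $\mathbb E\,\mathcal E_f(\hat h)\le C(r_m+\delta^2)$. The oracle can draw exact sources and run the same algorithm, so $R^\star_m\le Cr_m$. Theorem 9 gives $r_m\le CR^\star_m$, and both claims follow. ∎

**Proof of Theorem 3.** Part (a) follows from Lemmas 5 and 6(ii) and Theorem 9. Parts (b) and (c) are proved in Appendix A. ∎

For Theorem 4 we use the progressive mixture rule (Barron, 1987; Catoni, 2004). Given finitely many predictors $p_i$, weights $\omega_i$ of sum at most one, and $m$ fresh examples, it returns a predictor whose expected logistic excess risk is at most
$$\min_i\Big\{\mathcal E_f(p_i)+\frac{\log(1/\omega_i)}m\Big\}.\tag{9}$$

**Proof of Theorem 4.** Applying (9) to all tuples of sources would be too costly. We first use the pool, without any labels, to build a short list of tuples.

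*The learner.* Split the pool into a first part of size $N_1=\lceil Cm/\alpha_0\rceil$ and a second part of size $N_2$. Each ordered $(2m+1)$-tuple $J$ from the first part defines an instance of (4), with price function $\Phi_J$. Say that $J$ *covers* a function $h$ *at level* $t$ if $\Phi_J(h)\le t$.

Let $L=\lceil m^2/\alpha_0\rceil$. For each $t\in\{1,\dots,m\}$, choose tuples $J_{t,1},\dots,J_{t,L}$ greedily. Each one covers, at level $t$, as many members of the second part as possible among those not yet covered at that level.

Run (4) with each chosen tuple on the first $m$ examples. Combine the results by (9) on the other $m$ examples, giving weight $1/(6t^2s^2)$ to $J_{t,s}$ and weight $1/2$ to the zero predictor. The zero predictor has excess risk at most $\log2$.

*The list covers new hypotheses.* The greedy gains are non-increasing and sum to at most $N_2$. Hence, for any tuple $J$, the set
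$$E_{J,t,s}=\Big\{h:\ \Phi_J(h)\le t<\min_{s'\le s}\Phi_{J_{t,s'}}(h)\Big\}$$
contains at most a fraction $1/s$ of the second part.

Given the first part, all such sets belong to a fixed family whose size has logarithm at most $CLm\log N_1$. Our assumption on $N$ ensures that $N_2\ge CL^2m\log N_1$. By the multiplicative Chernoff bound, with probability at least $1-1/m$, every set in the family has $\Pi$-measure at most twice its empirical frequency plus $1/L$. On this event,
$$\mu(E_{J,t,s})\le\frac3{\alpha s}\qquad\text{for all }J,\ t\le m,\ s\le L.\tag{10}$$

Also with probability at least $1-1/m$, the first part contains $2m+1$ draws from the component $\mu$. Let $J^\star$ consist of the first $2m+1$ of them. Given the component labels, they are i.i.d. from $\mu$, so Lemma 6(i) applies to $J^\star$. The failure of either event contributes $O(1/m)$ to the risk, through the zero predictor. In the rest of the proof, expectations are restricted to both events.

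*The risk.* For the analysis, attach to the target $f$ a hypothesis $h$ such that $(f,h)$ is distributed as a source pair. For every $J$,
$$\Phi_J(f)\le2\Phi_J(h)+2m\|f-h\|^2,\tag{11}$$
and the same holds with $f$ and $h$ exchanged. So $\tau=\lfloor\Phi_{J^\star}(h)\rfloor+1$ satisfies $\mathbb E\tau\le1+Cm(r_m+\delta^2)$.

Let $\zeta$ be the first $s$ such that $J_{\tau,s}$ covers $h$ at level $\tau$. Set $\zeta=\infty$ if $\tau>m$ or if there is no such $s$. By (10), $\mathbb P(\tau=t,\ \zeta>s)\le3/(\alpha s)$ for $t\le m$ and $s\le L$. Summing over $t$ gives, for every $u\ge1$,
$$\mathbb P(\zeta=\infty)\le\frac{\mathbb E\tau+3}m,\qquad\mathbb P\big(u\tau^2/\alpha<\zeta<\infty\big)\le\sum_t\frac6{ut^2}\le\frac{10}u.$$
It follows that $\mathbb E[\mathbf 1_{\zeta<\infty}\log\zeta]\le\log(1/\alpha)+2\,\mathbb E\tau+C$.

When $\zeta=\infty$, use the zero predictor in (9). Otherwise use the predictor of $J_{\tau,\zeta}$. By Lemma 5 and (11), its expected excess risk, given the pool and $(f,h)$, is at most $64\tau/m+64\|f-h\|^2$. Altogether,
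$$\mathbb E\,\mathcal E_f(\hat h)\le C\Big(\frac{\mathbb E\tau+\log(2/\alpha)}m+\delta^2\Big).$$
Finally, $r_m\le2r_{2m}\le CR^\star_{2m}$ by Theorem 9. ∎

## 7 Conclusions

For log-concave environments, replacing the source data by source hypotheses costs only a constant factor in excess risk. Order one hypothesis per target label is sufficient and, in general, necessary. Regularized ERM on their predictions already extracts what any method could, up to that factor. The two sides of the argument meet because a log-concave distribution has nearly as much entropy as its covariance allows.

Several questions remain. We do not know the right form of the comparison for misspecified or noiseless target labels, where our constants or our proofs break down. It is also open whether the additive price of selection in Theorem 4 can be achieved in polynomial time.

## A Additional Proofs

In both constructions $Q$ is uniform on $2m$ points, so the test input is absent from the training set with probability at least $1/2$. We choose the environment at random and bound the learner's average risk. Some fixed environment then attains the bound.

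**Proof of Theorem 3(b).** For each input $x$, draw $\varphi(x)$ independently and uniformly from the unit sphere of $\mathbb R^k$. Let the environment be the law of $f(x)=g^\top\varphi(x)$ with $g\sim N(0,I_k)$. It is Gaussian, has $\rho=1$, and its covariance has rank at most $k$. Theorem 2 gives $R^\star_m\le Ck/m$.

Let $P$ be the projection onto the span of the coefficient vectors of the sources. At an unseen input $x$, write $f(x)=u+\omega$, where
$$u=g^\top P\varphi(x),\qquad\omega=g^\top(I-P)\varphi(x).$$
Replacing $\varphi(x)$ by $(2P-I)\varphi(x)$ preserves the joint law, every source hypothesis and the training set. It fixes $u$ and changes the sign of $\omega$. That sign is therefore a fair coin, given $u$, $|\omega|$ and everything the learner sees.

We have $\mathbb E\omega^2\ge1/2$, $\mathbb E\omega^4\le3$ and $\mathbb E(u^2+\omega^2)=1$. By the inequalities of Paley–Zygmund and Markov, with probability at least $1/48-1/400$ we have $1/2\le|\omega|\le20$ and $|u|\le20$. On this event, any prediction is at distance at least $1/2$ from one of $u\pm\omega$. Inequality (1) with $b=40$ completes the proof. ∎

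**Proof of Theorem 3(c).** Draw a list of $2^k$ functions with independent uniform values in $\{\pm1\}$, and let the environment be uniform on the list. By (9), $R^\star_m\le k/m$.

With at most $2^{k-1}$ sources, the index of the target differs from all source indices with probability at least $1/2$. In that case the value of the target at an unseen input is a fair sign, independent of everything the learner sees. Inequality (1) with $b=1$ completes the proof. ∎
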